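# A flow test that detects infeasible job sets on a single machine up to a speed factor of 2.62

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the feasibility check in Sadykov's branch-and-check algorithm for $1\mid r_j\mid\sum w_jU_j$. His modification of Carlier's theorem gives either an infeasible subset of jobs or a branching, and it may branch however far the jobs are from being feasible. We replace its infeasibility criterion by a stronger one, checked by one maximum flow computation in $O(n^3)$ operations. If the new test finds no infeasible subset, then all jobs can be completed on time, without preemption, on a machine of speed $(3+\sqrt5)/2<2.62$. This statement is existential; at speed $2+\sqrt3<3.74$ we construct the schedule in polynomial time. To our knowledge, the speeds previously published for polynomial time are 12 or more. We also give instances that the test refutes at once and on which the modified Carlier algorithm needs exponentially many nodes.

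## 1 Introduction

We are given a single machine and jobs $N=\{1,\dots,n\}$. Job $j$ needs $p_j>0$ units of uninterrupted processing. It is on time if it receives them inside its *window* $[r_j,d_j]$. All data are rational. A set of jobs is *feasible* if some schedule has all of them on time. It is *$s$-feasible* if this holds on a machine of speed $s$, that is, with processing times $p_j/s$. In the problem $1\mid r_j\mid\sum w_jU_j$ the jobs have weights, and a feasible set of maximum weight is sought.

Deciding feasibility is strongly $\mathcal{NP}$-hard [11]. The classical exact method is due to Carlier [4]. Sadykov [15] modified Carlier's theorem so that the method returns an infeasible subset, which he turns into a cut for an integer program. Later, Mencía et al. [14] computed irreducible infeasible subsets by repeated calls to an exact check. Vakhania [17] and Mallem et al. [13] gave exact algorithms that are efficient when a structural parameter is small. None of these methods has a polynomial bound in general.

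What can be decided in polynomial time has been measured by speed. Bansal et al. [2] gave a polynomial algorithm that, at constant speed, completes on time as many jobs as an optimal unit-speed schedule. Their rounding procedure uses speed 12 or more, depending on the objective. The same factor 12 appears in the work of Cohen-Addad et al. [5] on speed scaling. We know of no smaller published constant for polynomial time. Im et al. [10] reached speed $2+\varepsilon$, but in quasi-polynomial time.

Our contribution is a stronger form of the alternative in Theorem 1 of [15]. We prove the following.

- One maximum flow either proves that $N$ is infeasible or proves that $N$ is $\sigma$-feasible, where $\sigma=(3+\sqrt5)/2$. In the first case we find, in $O(n^4)$ operations, an infeasible subset whose proper subsets are all $\sigma$-feasible (Theorem 1).
- In the second case a schedule at speed $2+\sqrt3$ can be computed in polynomial time (Theorem 2).
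- The test applies whenever the criterion of [15] does. That criterion gives no guarantee at any constant speed, even with a search tree of subexponential size (Proposition 1).

We do not know how to compute the schedule at speed $\sigma$ in polynomial time, although cut generation does not need it. Our constants also remain above the quasi-polynomial $2+\varepsilon$ of [10].

Section 2 recalls the check of [15]. Section 3 presents the flow test, and Section 4 constructs the schedule. Section 5 compares the two checks and shows that our test cannot guarantee a speed below 2. Section 6 concludes.

## 2 The feasibility check in branch-and-check

In branch-and-check, an integer program with binary variables $x_j$ proposes a set of on-time jobs. If this set has an infeasible subset $S$, the "no-good" cut
$$\sum_{j\in S}(1-x_j)\ge 1 \tag{1}$$
is added. From now on $N$ denotes the proposed set. In [15] feasibility is defined relative to a bound $L'$ on the lateness. Adding $L'$ to all due dates reduces this to our definition.

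Write $r_S=\min_{j\in S}r_j$, $d_S=\max_{j\in S}d_j$ and $p_S=\sum_{j\in S}p_j$. If the Schrage schedule has a late job, Theorem 1 of [15] and its proof supply one of two objects.

1. A set $S$ that is infeasible because
$$r_S+p_S>d_S. \tag{2}$$
2. A nonempty set $J$ and a job $c\notin J$ with
$$r_J+p_J+p_c>d_J. \tag{3}$$

In the second case $c$ must precede or follow all of $J$. The modified Carlier algorithm then creates two child nodes, one with $d_c:=d_J-p_J$ and one with $r_c:=r_J+p_J$. If a child returns an infeasible subset that avoids $c$, the parent returns that subset. Otherwise the parent returns the union of $J$ and the two subsets [15, Theorem 2]. On an infeasible instance, every leaf returns a set satisfying (2).

Condition (2) excludes even preemptive schedules, so it cannot detect infeasibility caused by the ban on preemption. This is the part of the theorem that we strengthen.

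## 3 The flow test

Time intervals are closed unless stated otherwise, and $|X|$ denotes the total length of a union of intervals $X$.

Let $j\in S\subseteq N$. An interval $[t,t+p_j]\subseteq[r_j,d_j]$ is a *slot* of $j$ in $S$ if
$$r_k+p_k\le t\quad\text{or}\quad t+p_j\le d_k-p_k\qquad\forall k\in S\setminus\{j\}. \tag{4}$$
This is the usual pairwise disjunctive condition [3]. For $J\subseteq S$, let $A_J(S)$ be the union of all slots in $S$ of the jobs of $J$. We call $S$ *overloaded* if
$$p_J>|A_J(S)|\quad\text{for some }J\subseteq S. \tag{5}$$
Since $A_S(S)\subseteq[r_S,d_S]$, condition (2) implies (5). We check (5) with a network of the type used by Horn [9].

**Lemma 1** *An overloaded set is infeasible, and its supersets are overloaded. Whether a set is overloaded can be decided by one maximum flow computation in $O(n^3)$ operations.*

**Proof.** In a feasible schedule the jobs occupy non-overlapping slots, which contradicts (5). Adding jobs can only remove slots of the jobs already present, so (5) persists.

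The numbers $r_k$, $r_k+p_k$, $d_k-p_k$ and $d_k$ cut the horizon into fewer than $4n$ *elementary* intervals. The starting times of the slots of $j$ are obtained from $[r_j,d_j-p_j]$ by removing the open intervals $(d_k-p_k-p_j,\,r_k+p_k)$ for $k\ne j$. Hence $A_{\{j\}}(S)$ is a union of elementary intervals.

Join a source to each job $j$ with capacity $p_j$. Join $j$ to each elementary interval in $A_{\{j\}}(S)$ with infinite capacity. Join each elementary interval $E$ to a sink with capacity $|E|$. By the max-flow min-cut theorem, a flow of value $p_S$ exists exactly when (5) fails. The network has $O(n)$ nodes. □

To build schedules, we shrink the windows to intervals whose left and right ends are ordered in the same way. The construction is related to the pyramids of Erschler et al. [7]. In Lemmas 2 and 3 we assume that $N$ is not overloaded. In particular, every job has a slot.

An interval $[u,v]$ *encloses* job $k$ if $u<r_k$ and $d_k<v$. By (4), no slot encloses a job. A *frame* is an interval from a release date to a due date that contains some window and encloses no job. A frame $F$ *suits* job $j$ if $F\subseteq[r_j,d_j]$ and $|F|\ge p_j$.

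An *assignment* $\varphi$ of a set $M\subseteq N$ gives each job of $M$ a frame that suits it. The *load* of an interval $X$ is
$$\ell(X)=\sum_{j\in M:\ \varphi(j)\subseteq X}p_j .$$
The assignment is *$s$-bounded* if $\ell(X)\le s|X|$ for every interval $X$.

**Lemma 2**

1. *The frames can be numbered $F_i=[\rho_i,\delta_i]$, $i=1,\dots,m$, so that both $\rho_i$ and $\delta_i$ are nondecreasing. Moreover, $m<2n$.*
2. *Every slot of $j$ in $N$ lies in a frame that suits $j$.*
3. *An $s$-bounded assignment of $N$ yields, in polynomial time, a schedule at speed $s$ with all jobs on time.*

**Proof.** 1. If one frame started earlier and ended later than another, it would enclose a job whose window lies in the other. So the lexicographic order has the required property. Each end takes at most $n$ values, which bounds $m$.

2. For a slot $[t,t+p_j]$, put
$$v=\min\big(\{d_j\}\cup\{d_k:r_k>t\}\big),\qquad u=\max\big(\{r_j\}\cup\{r_k:d_k<v\}\big).$$
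The slot encloses no job, so $v\ge t+p_j$. Since $d_k<v$ implies $r_k\le t$, we have $u\le t$. By the choice of $u$, the interval $[u,v]$ encloses no job. If $u>r_j$, it contains the window of a job defining $u$. If $v<d_j$, it contains the window of a job defining $v$. Otherwise it is the window of $j$. Thus it is a frame that suits $j$.

3. Sequence the jobs by the indices of their frames. Start each job as early as possible, but not before its frame. Consider a job with frame $F_b$. Among it and its predecessors, take the last job that starts at the left end of its own frame, say $F_a$. There is no idle time from then until our job is completed. Its completion time is therefore at most $\rho_a+\ell([\rho_a,\delta_b])/s\le\delta_b$. □

By part 1, the frames contained in any interval have consecutive indices.

We next describe what can prevent the insertion of a job. Let $\eta=(\sqrt5-1)/2$, so that
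$$\sigma=2+\eta,\qquad \eta+\eta^2=1,\qquad 1-1/\sigma=\eta .$$
For a frame $G=[\rho,\delta]$, let $\mathcal T(G)$ be the finite family of intervals $[\rho_a,\delta_b]$ that contain $G$. The *radius* of a member $T=[\rho-t_1,\delta+t_2]$ is $\max\{t_1,t_2\}$. We fix an order of $\mathcal T(G)$ by nondecreasing radius.

Put $\tau=t_1+t_2$. The *zone* $Z$ of the pair $(G,T)$ is obtained by extending $T$ with two *margins*. If $t_1\le t_2$, the left margin has length $\tau$ and the right margin has length $\eta\tau$. Otherwise these lengths are exchanged. Then
$$|Z|=|G|+\sigma\tau . \tag{6}$$
The zone extends beyond $G$ by at least the radius of $T$ on both sides. Hence
$$Z\text{ contains }T\text{ and every earlier member of }\mathcal T(G). \tag{7}$$

Given a $\sigma$-bounded assignment, we call $T\in\mathcal T(G)$ an *obstacle* for $G$ if
$$\ell(T)+|G|>\sigma|T| . \tag{8}$$
If $G$ has no obstacle, any job that it suits can be assigned or moved to $G$, and the assignment stays $\sigma$-bounded. Indeed, only intervals $X\supseteq G$ can gain load, and they gain at most $|G|$. The convex hull of the frames inside such an $X$ belongs to $\mathcal T(G)$ and has the same load as $X$.

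The next lemma shows that the work inside obstacles pays for the length of their zones. It is the source of the constant $\sigma$.

**Lemma 3** *Consider a $\sigma$-bounded assignment. For $i=1,\dots,k$, let $T_i$ be an obstacle for a frame $G_i$, with zone $Z_i$. Suppose that $G_i\not\subseteq Z_h$ whenever $h<i$. Then $|Z_1\cup\dots\cup Z_k|$ is at most the total processing time of the jobs whose frames lie in at least one $T_i$.*

**Proof.** Of two zones, call the one with the larger original index *younger*. Discard zones one at a time until none is covered by the others. This preserves their union, so it suffices to treat the remaining zones. Renumber them $1,\dots,k$ from left to right. Both their ends increase, and only consecutive zones can meet.

Let $\tau_i=|T_i|-|G_i|$, and define $\omega_i$ by $\ell(T_i)=\sigma(\tau_i+\omega_i)$. From (8) we get $\omega_i\ge\eta|G_i|$, that is, $|G_i|\le(1+\eta)\omega_i$. Together with (6), this gives
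$$\ell(T_i)-|Z_i|=\sigma\omega_i-|G_i|\ge\omega_i,\qquad \eta\tau_i+\omega_i\ge\eta|T_i| . \tag{9}$$
Let $u_i=\ell(T_i\cap T_{i+1})/\sigma$, with $u_0=u_k=0$. The assignment is $\sigma$-bounded, and $T_{i-1}$ is disjoint from $T_{i+1}$. Therefore
$$u_i\le|T_i\cap T_{i+1}|,\qquad u_{i-1}+u_i\le\tau_i+\omega_i . \tag{10}$$
The total processing time in question is $\sum_i\ell(T_i)-\sigma\sum_iu_i$. The union of the zones has length $\sum_i|Z_i|-\sum_i|Z_i\cap Z_{i+1}|$. By (9), it remains to prove
$$\sum_i\omega_i+\sum_i|Z_i\cap Z_{i+1}|\ge\sigma\sum_iu_i . \tag{11}$$

We give each side of $Z_i$ a share of $\omega_i$. Let $u$ stand for $u_{i-1}$ on the left side and for $u_i$ on the right side. The side with margin $\tau_i$ receives $\max\{0,u-\tau_i\}$. The side with margin $\eta\tau_i$ receives $\min\{u,\omega_i\}$. By (10), the two shares total at most $\omega_i$.

Define the *credit* of a side as the length of its margin plus its share. By (9) and (10), the credit $\kappa$ of either side satisfies
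$$\kappa\ge\min\{u,\ \eta\tau_i+\omega_i\}\ge\eta u . \tag{12}$$

Now take consecutive zones with $u=u_i>0$. Their obstacles meet, so $|Z_i\cap Z_{i+1}|$ is at least $u$ plus the lengths of the two facing margins. Thus (11) follows if the two facing credits always total at least $(1+\eta)u$. By (12), this holds when one of them is at least $u$.

Suppose that both are smaller than $u$. Use primed symbols for the younger zone and unprimed symbols for the other. By symmetry, let $Z'$ be the one on the right. Since $G'\subseteq Z'$ and $G'\not\subseteq Z$, the frame $G'$ ends after $Z$. Hence $T'$ contains both $T\cap T'$ and the right margin of $Z$, and so $|T'|\ge u+\eta\tau$. By (12), (9) and (10),
$$\kappa+\kappa'\ge(\eta\tau+\omega)+\eta|T'|\ge(\eta+\eta^2)\tau+\omega+\eta u\ge(1+\eta)u .\qquad\square$$

We can now prove the main result. The lexicographic argument follows the alternating-tree method of Haxell [8], which was adapted to allocation and scheduling in [1, 16].

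**Theorem 1** *Let $N$ be a set of $n$ jobs and let $\sigma=(3+\sqrt5)/2$. In $O(n^3)$ operations one can decide which of the following cases holds.*

1. *$N$ is overloaded. Then in $O(n^4)$ operations one can find an infeasible set $S\subseteq N$ whose proper subsets are all $\sigma$-feasible.*
2. *$N$ is not overloaded. Then $N$ is $\sigma$-feasible.*

**Proof.** The decision is made by Lemma 1. We treat case 2 first.

2. By Lemma 2, it suffices to show that $N$ has a $\sigma$-bounded assignment. Suppose not. Then there are a set $M\subset N$ and a job $j^*\notin M$ such that $M$ has a $\sigma$-bounded assignment and $M\cup\{j^*\}$ has none.

Let $\varphi$ be a $\sigma$-bounded assignment of $M$. Consider a sequence $(j_1,G_1),\dots,(j_k,G_k)$ of jobs and frames, $k\ge0$, in which every $G_i$ has an obstacle. Let $T_i$ be the first obstacle for $G_i$, let $e_i$ be its rank in $\mathcal T(G_i)$, and let $Z_i$ be its zone. For $0\le i\le k$, put
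$$J_i=\{j^*\}\cup\{j\in M:\varphi(j)\subseteq Z_h\text{ for some }h\le i\},$$
and let $n_i$ be the number of jobs in $J_i$. The sequence is a *trail* for $\varphi$ if, for every $i\ge1$,
$$j_i\in J_{i-1},\qquad G_i\text{ suits }j_i,\qquad G_i\not\subseteq Z_h\ \ \forall h<i. \tag{13}$$
Its *signature* is $(-e_1,n_1,\dots,-e_k,n_k,\infty)$.

The frames of a trail are distinct, so there are finitely many trails. Choose $\varphi$ and a trail for it with the lexicographically smallest signature.

We claim that every frame that suits a job of $J_k$ lies in one of $Z_1,\dots,Z_k$. Otherwise some pair $(j_{k+1},G_{k+1})$ satisfies (13). The frame $G_{k+1}$ then has no obstacle, since otherwise appending the pair would decrease the signature.

Say that two assignments *agree* on a zone if every frame inside it receives the same jobs under both. Take the smallest $i\le k+1$ for which there is a $\sigma$-bounded assignment $\psi$ of $M$ such that

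- $\psi$ agrees with $\varphi$ on $Z_1,\dots,Z_{i-1}$, and
- $G_i$ has no obstacle under $\psi$.

Such an $i$ exists, because $i=k+1$ and $\psi=\varphi$ qualify. Assign or move $j_i$ to $G_i$ in $\psi$, and call the result $\psi'$. It is $\sigma$-bounded, so $j_i\ne j^*$.

Let $h$ be the first index with $j_i\in J_h$. Then $1\le h<i$. The job has left a frame that lies in $Z_h$ and in no earlier zone. By (13), it has entered a frame that lies in none of $Z_1,\dots,Z_h$. Thus $\psi'$ agrees with $\varphi$ on $Z_1,\dots,Z_{h-1}$. By (7), the first $h-1$ pairs form a trail for $\psi'$ with the same first obstacles, zones and job sets.

By the minimality of $i$, the frame $G_h$ still has an obstacle under $\psi'$. So the first $h$ pairs also form a trail for $\psi'$. Inside $Z_h$, the only difference between $\varphi$ and $\psi'$ is the removal of $j_i$. By (7), the rank $e_h$ has not decreased. If it is unchanged, then $Z_h$ is unchanged and $n_h$ has decreased by one. In both cases the new trail has a smaller signature. This contradiction proves the claim.

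By the claim and Lemma 2, $A_{J_k}(N)\subseteq Z_1\cup\dots\cup Z_k$. Every job counted in Lemma 3 belongs to $J_k\setminus\{j^*\}$. Hence
$$|A_{J_k}(N)|\le p_{J_k}-p_{j^*}<p_{J_k},$$
and $N$ is overloaded, a contradiction.

1. We use the standard deletion filter (compare [14]). Start with $S=N$ and examine each job once. Delete it if the remaining set is overloaded. This takes $n$ flow computations. By Lemma 1, the final set is infeasible and has no overloaded proper subset. Case 2, applied to each proper subset, completes the proof. □

**Remark.** The test can be run at every node of the modified Carlier algorithm, with the windows of that node. In case 1 the node returns $S$, and in case 2 it proceeds as before. Theorem 2 of [15] only requires the returned subsets to be infeasible, so the algorithm remains exact. It now branches only at $\sigma$-feasible nodes. In particular, for every proposed set that is not $\sigma$-feasible, a cut (1) is found at the top node in polynomial time.

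**Example.** Take three unit jobs with windows $[3,4]$, $[6,7]$ and $[9,10]$, and two jobs of length 3 with window $[0,12]$. A preemptive schedule exists, so no subset satisfies (2). The only slot of either long job is $[0,3]$. Since $6>3$, the set is overloaded.

## 4 Constructing a schedule

The proof of Theorem 1 gives no polynomial bound on the number of moves. To obtain a schedule efficiently, we round the flow instead. As in [5], the horizon is divided into cells, with nested constraints at both ends of each cell. We do not require jobs to stay inside these cells.

A family of sets is *laminar* if any two members are disjoint or nested. The following lemma is a special case of the unsplittable flow rounding of Dinitz, Garg and Goemans [6]. A proof is included in the Appendix.

**Lemma 4** *Let $f_{ji}\ge0$ satisfy $\sum_{i=1}^mf_{ji}=p_j$ for all $j\in N$, and let $\mathcal L$ be a laminar family of subsets of $\{1,\dots,m\}$. In polynomial time one can choose indices $i(j)$ with $f_{j,i(j)}>0$ such that the following holds for every $X\in\mathcal L$. Apart from at most one exceptional job, the jobs with $i(j)\in X$ have total processing time at most $f(X):=\sum_{i\in X}\sum_jf_{ji}$.*

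**Theorem 2** *If $N$ is not overloaded, then a schedule at speed $2+\sqrt3$ with all jobs on time can be found in polynomial time.*

**Proof.** Take a flow of value $p_N$ in the network of Lemma 1. For an arc $(j,E)$, the midpoint of $E$ lies in a slot of $j$, and hence in a frame that suits $j$. The ends of this frame are division points, so it contains $E$. Attribute the flow on the arc to one such frame. This gives numbers $f_{ji}$ as in Lemma 4, positive only if $F_i$ suits $j$, with
$$f(\{a,\dots,b\})\le\delta_b-\rho_a\qquad\forall a\le b. \tag{14}$$

*The cells.* Let $\gamma=1/\sqrt3$. The *core* of a frame $F$ is the interval of length $\gamma|F|$ with the same midpoint. Scan the frames by nondecreasing length, and select a frame if its core is disjoint from the cores already selected. Then the core of every frame meets the core of a selected frame that is no longer than it.

Let $v_1<\dots<v_k$ be the selected indices, and put $v_0=1$ and $v_{k+1}=m$. The *cells* are $C_0=\{1,\dots,v_1\}$ and $C_h=\{v_h+1,\dots,v_{h+1}\}$ for $1\le h\le k$. For $i\in C_h$, let
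$$\lambda_i=\rho_i-\rho_{v_h},\qquad \mu_i=\delta_{v_{h+1}}-\delta_i .$$
We have
$$\min\{\lambda_i,\mu_i\}\le\gamma|F_i| . \tag{15}$$
To see this, let $F_v$ be a selected frame with $|F_v|\le|F_i|$ whose core meets that of $F_i$. If $v\le v_h$, then
$$\rho_i+\tfrac{1-\gamma}2|F_i|\le\rho_v+\tfrac{1+\gamma}2|F_v|\le\rho_{v_h}+\tfrac{1+\gamma}2|F_i|,$$
so $\lambda_i\le\gamma|F_i|$. Otherwise $v\ge v_{h+1}$, and symmetrically $\mu_i\le\gamma|F_i|$.

Call $i$ a *left* index if $\lambda_i\le\mu_i$, and a *right* index otherwise. In each cell the left indices come first. Let $\mathcal L$ consist of the cells, their initial segments made of left indices, and their final segments made of right indices. This family is laminar. Apply Lemma 4 and assign job $j$ to $F_{i(j)}$.

*The loads.* Fix $a\le b$ and let $g=\delta_b-\rho_a$. Let $Q$ be the total processing time assigned to $F_a,\dots,F_b$. By Lemma 2, it suffices to prove $Q\le(2+\sqrt3)g$.

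Put $x=\lambda_a$ if $a$ is a left index, and $x=0$ otherwise. Put $y=\mu_b$ if $b$ is a right index, and $y=0$ otherwise. By (15),
$$x\le\min\{\mu_a,\gamma|F_a|\},\qquad y\le\min\{\lambda_b,\gamma|F_b|\}. \tag{16}$$

For each cell that meets $\{a,\dots,b\}$, cover the intersection by the smallest possible member of $\mathcal L$. The union of these members is a set of consecutive indices. It extends below $a$ only if $a$ is a left index, and above $b$ only if $b$ is a right index. By (14), its $f$-value is at most $g+x+y$. So $Q$ is at most $g+x+y$ plus the processing times of the exceptional jobs assigned to $F_a,\dots,F_b$, of which there is at most one per cell.

If $a$ and $b$ lie in the same cell, (16) gives $Q\le2g+x+y\le(2+2\gamma)g<(2+\sqrt3)g$.

Otherwise let $a\in C_{h-1}$ and $b\in C_l$ with $h\le l$. Put $D=|F_{v_h}|+\dots+|F_{v_l}|$. A job is no longer than its frame, so the exceptional jobs contribute at most
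$$(\delta_{v_h}-\rho_a)+\sum_{q=h}^{l-1}(\delta_{v_{q+1}}-\rho_{v_q})+(\delta_b-\rho_{v_l})=g+D .$$
Thus $Q\le2g+x+y+D$.

By (16), $\delta_{v_h}-\rho_a=|F_a|+\mu_a\ge(1+1/\gamma)x$. For $v\in\{v_h,\dots,v_l\}$, the core of $F_v$ therefore starts at
$$\tfrac{1+\gamma}2\rho_v+\tfrac{1-\gamma}2\delta_v\ \ge\ \rho_a+\tfrac{1-\gamma}2(\delta_{v_h}-\rho_a)\ \ge\ \rho_a+\tfrac{1-\gamma^2}{2\gamma}x\ =\ \rho_a+\gamma x .$$
Symmetrically, it ends no later than $\delta_b-\gamma y$. These cores are disjoint, so $\gamma D\le g-\gamma x-\gamma y$. Hence $x+y+D\le\sqrt3\,g$, as required. □

## 5 Comparison with the modified Carlier algorithm

Since (2) implies (5), the flow test closes every node that the modified Carlier algorithm closes as an infeasible leaf. The next proposition shows that the gain can be exponential.

**Proposition 1** *For all integers $s,k\ge1$ there is an overloaded set of $O(s^2k)$ jobs that is not $s$-feasible and on which the modified Carlier algorithm of [15] visits at least $2^k$ nodes.*

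**Proof.** Let $P=4s$, $q=2sk+1$ and $H=2kP+2qP+1$. Take $q$ *long* jobs of length $P$ with window $[0,H]$. Add unit jobs with windows $[kP+2i,\,kP+2i+1]$ for $0\le i\le qP$. These windows leave $qP$ unit gaps between them.

The slots of the long jobs lie in $[0,kP]\cup[H-kP,H]$. As $q>2k$, the set is overloaded. At speed $s$ a long job takes 4 time units and cannot cover a unit window. So it lies in $[0,kP+1]$ or in $[H-kP-1,H]$. Each of these holds at most $sk$ long jobs, and the set is not $s$-feasible.

Call a binary tree a *refutation* if each inner node branches according to (3) and has both children, and each leaf has a subset satisfying (2). The algorithm sometimes skips a child. Nevertheless, a node that returns $S$ yields a refutation that uses only jobs of $S$ and is no larger than the subtree visited. This follows by induction. If the returned set comes from one child and avoids $c$, its windows are the same at the parent, and we keep that child's refutation. Otherwise we join the two refutations. It is therefore enough to bound the size of refutations.

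Say that a node has *level* $i$, where $0\le i\le k$, if:

- the window of each unit job contains its original window;
- some $i$ long jobs can be fixed, without overlap, inside their windows and outside $(iP,H-iP)$;
- the windows of the other long jobs contain $[iP,H-iP]$.

The root has level 0. A node with a level admits a preemptive schedule, in which only the unfixed long jobs are interrupted and these use the unit gaps. So it is not a leaf. We show by induction on the height that a node of level $i$ has at least $2^{k-i}$ leaves below it. This is clear for $i=k$.

Let $i<k$, and let the node branch on $c$ and $J$. Suppose that a preemptive schedule runs $c$ without interruption in an interval $I$. By (3), $I\not\subseteq[r_J,d_J]$. If $I$ starts before $r_J$, then all of $J$ follows it, and $I$ ends by $d_J-p_J$. If $I$ ends after $d_J$, then it starts no earlier than $r_J+p_J$. So $I$ lies in the window of $c$ at one of the children.

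If $c$ is a unit job or a fixed long job, it follows that some child has level $i$. Otherwise $c$ can be run in either of the idle intervals $[iP,(i+1)P]$ and $[H-(i+1)P,H-iP]$. A child whose window for $c$ contains both has level $i$. If there is no such child, then each child keeps one of the two intervals and has level $i+1$. In all cases the induction hypothesis gives the bound. □

The last proposition limits the flow test. It adapts the standard example for the assignment relaxation of Lenstra, Shmoys and Tardos [12].

**Proposition 2** *For every $s<2$ there is a set of jobs that is neither overloaded nor $s$-feasible.*

**Proof.** Let $k\ge2$. Take $k+1$ unit *separator* jobs whose windows have length 1 and leave $k$ gaps of length $k+1$. Each gap is the window of $k$ further unit jobs. One more job has length $k$ and the whole horizon as its window.

By (4), the slots of each unit job cover its window, and the slots of the long job cover all gaps. A preemptive schedule gives the long job one unit in each gap. It processes every job within the union of its slots, so the set is not overloaded.

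Without preemption, the long job cannot cover the window of a separator. It therefore lies in an interval formed by one gap and the two adjacent separator windows. This interval has length $k+3$ and contains at least $2k$ units of work. The speed must be at least $2k/(k+3)$, which tends to 2. □

## 6 Conclusions

We strengthened the infeasibility case of the modified Carlier theorem by a condition that one maximum flow can check. A set that passes this test is feasible at speed $(3+\sqrt5)/2$, and a schedule at speed $2+\sqrt3$ can be found in polynomial time. The best constant for the test lies between 2 and $(3+\sqrt5)/2$. It remains open to determine this constant and to attain it constructively. Our results are worst-case guarantees, and we have not measured their effect on benchmark instances.

## Appendix

We prove Lemma 4 by the alternating-cycle argument of [6].

**Proof of Lemma 4.** Add $\{1,\dots,m\}$ to $\mathcal L$. Call a pair $(j,i)$ *open* if $0<f_{ji}<p_j$, and say that it lies in $X$ if $i\in X$. A job with one open pair has at least two.

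For an open pair $e$, take the smallest member of $\mathcal L$ that contains $e$ and another open pair. Choose such another pair as the *partner* $e'$ of $e$. By laminarity, every member that contains $e$ and at least two open pairs also contains $e'$.

While open pairs exist, do the following. Start from any open pair $e_1$. Given $e_t$, let $e_{t+1}\ne e_t'$ be an open pair of the same job as $e_t'$. Stop at the first $k$ for which $e_k'$ has the same job as some $e_h$ with $h\le k$. The jobs of $e_1,\dots,e_k$ are then distinct.

Increase $f$ on $e_h,\dots,e_k$ and decrease it on $e_h',\dots,e_k'$, all at the same rate. The total of each job is preserved. The change is nonzero, because the only decreased pair of the job of $e_k$ is $e_{k-1}'$ if $h<k$, or $e_k'$ if $h=k$, and it differs from $e_k$. Continue until some pair ceases to be open. Only open pairs change, so there are at most $nm$ rounds. At the end each job is placed entirely on one index of its original support.

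Fix $X\in\mathcal L$. While $X$ contains at least two open pairs, every increase in $X$ is matched by a decrease in $X$, so $f(X)$ does not grow. Consider the first moment at which $X$ contains at most one open pair. Except possibly for the job of that pair, every job finally placed in $X$ is already placed there entirely. The total processing time of these jobs is therefore at most the original value of $f(X)$. □
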